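# Lift-interdirections determine every full-dimensional distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lift-interdirection counts the data-based hyperplanes that separate two given points. Its population version is shown to determine every distribution on $\mathbb R^p$, $p\ge2$, that is not concentrated on a hyperplane. No density, moments or symmetry are needed. Equivalently, such a distribution is determined by the law of the hyperplane through $p$ independent observations. Among distributions giving zero mass to all hyperplanes, randomized lift-interdirections determine exactly the symmetrized distribution. Consequently, for a distribution with a density and a fully supported symmetrization, their ranks are asymptotically equivalent to the Mahalanobis ranks about the origin if and only if the symmetrization is elliptical with the corresponding scatter. The main tool is a general inequality: independent and identically distributed points are nonpositively correlated given the hyperplane they span.

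*Keywords:* Lift-interdirection, Interdirection, Multivariate rank, Characterization, Random hyperplane, Elliptical symmetry

## 1. Introduction

Every notion of multivariate rank or depth replaces a distribution with a geometric summary, and one would like to know what is lost in the process. The answer varies. Spatial ranks determine the distribution (Koltchinskii, 1997), and so does the Oja depth when the support is compact and full-dimensional (Koshevoy, 2003). The halfspace depth determines empirical distributions (Struyf and Rousseeuw, 1999), but not general ones, even under central symmetry (Nagy, 2021). Random order types determine certain planar distributions up to a projective transformation (Goaoc et al., 2018).

The question does not seem to have been asked about the interdirections of Randles (1989) and the lift-interdirections of Oja and Paindaveine (2005). These hyperplane counts have become practical thanks to their incomplete and randomized variants (Hudecová et al., 2020; Hudecová and Šiman, 2022, 2024). Their theory rests on the fact that they reproduce Mahalanobis angles and ranks for elliptical data, and Hudecová and Šiman (2022) point out that the ranks have no known meaning outside that model. What, then, do the counts reveal about an arbitrary distribution? And can a non-elliptical distribution imitate an elliptical one?

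This article shows that lift-interdirections lose no information unless the distribution is concentrated on a hyperplane. For distributions giving zero mass to hyperplanes, it identifies exactly what interdirections and randomized lift-interdirections retain. For fully supported densities, it turns the rank approximation of Hudecová and Šiman (2022) into a necessary and sufficient condition.

The underlying inverse problem is nonlinear, because the law of a data-based hyperplane is a polynomial of degree $p$ in the law of the data. It is solved here by a correlation inequality valid for all measures. For finitely supported measures, that inequality is a known consequence of the log-concavity of matroid polynomials (Anari et al., 2019; Brändén and Huh, 2020). The general case does not follow by approximation, since the conditional law given the hyperplane is not weakly continuous in the distribution.

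The closest uniqueness results appear to lie in complex geometry. The hyperplane law is formally the Monge–Ampère measure of a logarithmic potential of the distribution, so the theorems of Calabi (1957) and Dinew (2009) suggest another route under regularity conditions. They require that measure to vanish on pluripolar sets, which excludes, for example, all distributions with an atom. They are not used here.

Section 2 sets up the notation, Section 3 states the results, Section 4 illustrates them with exact examples, and Section 5 comments on their limits. All proofs are deferred to Appendix A.

## 2. Definitions and notation

Let $X_1,X_2,\dots$ be independent vectors with distribution $P$ on $\mathbb R^p$, where $p\ge2$ is fixed. The *symmetrization* $P^\circ$ is the average of the laws of $X_1$ and $-X_1$. The *axis* of $x\neq0$ is the line through $x$ and the origin. With $\operatorname{sign}0=0$, put

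$$S(y)=\operatorname{sign}\det\begin{pmatrix}1&\cdots&1&1\\X_1&\cdots&X_p&y\end{pmatrix},\qquad S_0(y)=\operatorname{sign}\det(X_1,\dots,X_{p-1},y).$$

The population interdirection, lift-interdirection and randomized lift-interdirection are

$$C_P(y_1,y_2)=\frac{1-\mathrm E\,S_0(y_1)S_0(y_2)}2,\qquad L_P(y_1,y_2)=\frac{1-\mathrm E\,S(y_1)S(y_2)}2,\qquad l_P(y)=L_{P^\circ}(y,-y).$$

Consider a design $\mathcal Q_L$ consisting of $m$ subsets of $\{1,\dots,n\}$, each of size $p$. For $q\in\mathcal Q_L$, define $S^q$ like $S$, but from the observations indexed by $q$, each multiplied by a random sign. The randomized lift-interdirections and their ranks are

$$\widehat L_y=\sum_{q\in\mathcal Q_L}\frac{1-S^q(y)S^q(-y)}2,\qquad \widehat R_i=\sum_{j=1}^n \mathrm I\big[\widehat L_{X_j}\le\widehat L_{X_i}\big].$$

For a positive definite matrix $\Sigma$, let $r(x)=\|\Sigma^{-1/2}x\|$, and let $\alpha_\Sigma(y_1,y_2)$ be the angle between $\Sigma^{-1/2}y_1$ and $\Sigma^{-1/2}y_2$. The Mahalanobis rank $R_i^M$ is the rank of $r(X_i)$ among $r(X_1),\dots,r(X_n)$. A distribution is *$\Sigma$-elliptical* if it has a density that is a function of $r$.

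**Assumption A.**

1. *$P$ is not concentrated on a hyperplane.*
2. *$P$ gives zero mass to every hyperplane.*
3. *$P$ has a density, and the support of $P^\circ$ is $\mathbb R^p$.*

Each of these conditions implies the preceding one.

**Assumption B.** *The design contains either all subsets of size $p$, or a deterministic number $m\to\infty$ of them drawn uniformly with or without replacement. The random signs are independent and uniform. The sample, the design and the signs are mutually independent.*

It is convenient to work in the real projective space $\mathbb P^k$ of lines through the origin of $\mathbb R^{k+1}$, identifying $x\in\mathbb R^k$ with the line through $(1,x')'$. A tuple of points is *free* if the representing vectors are linearly independent.

For a finite Borel measure $\mu$ on $\mathbb P^k$, restrict $\mu^{\otimes k}$ to the free $k$-tuples and map each tuple to the hyperplane $H$ that it spans. The image measure is denoted by $T(\mu)$, and the conditional law of the tuple given $H$ by $\gamma_H$. The latter is taken to be exchangeable. Under Assumption A2, $T(P)$ is simply the law of the hyperplane through $X_1,\dots,X_p$.

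## 3. Theory

Proposition 1 recalls what is known from Randles (1989), Oja and Paindaveine (2005) and Hudecová and Šiman (2022).

**Proposition 1.** *If $P$ is $\Sigma$-elliptical, then*

$$\pi\,C_P(y_1,y_2)=\alpha_\Sigma(y_1,y_2)\quad\text{for all }y_1,y_2\ne0,\tag{1}$$

*and $l_P$ is a monotone function of $r$. If Assumption B also holds with $m/n\to\infty$, then, for each $i$,*

$$\frac{\widehat R_i}{n+1}=\frac{R_i^M}{n+1}+o_P(1)\quad\text{as }n\to\infty.\tag{2}$$

The main result of this article concerns arbitrary measures.

**Proposition 2.** *Let $P$ and $Q$ be finite Borel measures on $\mathbb P^p$, $p\ge2$, and let $\gamma_H$ correspond to $P$.*

1. *For every bounded Borel function $\phi$ and $T(P)$-almost every $H$,*
$$\int\phi(x_1)\phi(x_2)\,d\gamma_H\le\Big(\int\phi(x_1)\,d\gamma_H\Big)^2.\tag{3}$$
2. *If $P$ is not concentrated on a hyperplane and $T(P)=T(Q)$, then $P=Q$.*

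The total masses are not assumed equal. By rescaling, a distribution satisfying Assumption A1 is therefore also determined by the conditional law of the hyperplane, given that the $p$ observations span one.

**Proposition 3.** *Let $P,Q,P_1,P_2,\dots$ be distributions on $\mathbb R^p$.*

1. *If $P$ meets Assumption A1, then $L_P=L_Q$ implies $P=Q$. Otherwise, there is $Q\neq P$ with $L_Q=L_P$.*
2. *Let $P$ and $Q$ meet Assumption A2. Then $l_P=l_Q$ if and only if $P^\circ=Q^\circ$. Furthermore, $C_P=C_Q$ if and only if the axis of an observation has the same law under $P$ and $Q$.*
3. *Let $P$ and all $P_n$ meet Assumption A2. Then $P_n\to P$ weakly if and only if $L_{P_n}\to L_P$ pointwise.*

Thus $L_P$ shares the uniqueness and continuity theorems of a characteristic function, although it is affine invariant and built only from signs of determinants. Unlike the halfspace depth, $l_P$ distinguishes all distributions that are symmetric about the origin and meet Assumption A2.

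Proposition 1 can now be given a converse.

**Proposition 4.** *Fix a positive definite matrix $\Sigma$.*

1. *Under Assumption A2, identity (1) holds if and only if the axis of $\Sigma^{-1/2}X_1$ is uniformly distributed.*
2. *Under Assumptions A3 and B, approximation (2) holds if and only if $P^\circ$ is $\Sigma$-elliptical.*

The last condition says that $P$ has a density $2f(r(x))w(x)$ with $w\ge0$ and $w(x)+w(-x)=1$. These are the generalized skew-elliptical densities of Genton and Loperfido (2005).

## 4. Examples

*Cauchy distribution.* If $X_1$ is standard multivariate Cauchy, then the line through $(1,X_1')'$ is uniform in $\mathbb P^p$. Hence $\pi L_P(y_1,y_2)$ is the angle between $(1,y_1')'$ and $(1,y_2')'$, and $l_P(y)=(2/\pi)\arctan\|y\|$. No other distribution that is symmetric about the origin and meets Assumption A2 has this function.

*Non-elliptical data.* For independent standard Laplace coordinates, (2) fails for every $\Sigma$. In contrast, it holds with $\Sigma=\mathrm I$ for every skew-normal density $2\varphi_p(x)\Phi(\lambda'x)$, however large $\lambda$ is.

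*Regression.* Let $(Z,Y)$ not be concentrated on a line, and let $Z$ have no atoms. The joint law of the intercept and slope of the line through two independent copies determines the law of $(Z,Y)$. The slope alone does not, as it is standard Cauchy for every spherical density.

*Values on the support.* For every atomless distribution on the unit circle that is symmetric about the origin, $l_P=1/2$ on the circle. Indeed, a chord separates $y$ from $-y$ exactly when its endpoints lie in different half-circles. The values of $l_P$ outside the support therefore cannot be omitted from Proposition 3.

## 5. Concluding remarks

At the population level, passing from observations to the hyperplanes they span costs no information under Assumption A1. Under Assumption A2, randomizing the signs removes the distinction between $x$ and $-x$ and nothing else. This opens the way to using hyperplane counts in goodness-of-fit and two-sample problems outside the elliptical model.

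The dimension is fixed throughout, and no rate is claimed in the continuity theorem. Proposition 4 concerns the angles and ranks themselves and does not assert that the one-sample test keeps its level under skewness. It remains open whether the support condition in Assumption A3 can be dropped.

## Appendix A. Proofs and auxiliary results

Let $F\subset\mathbb P^k$ be a flat spanned by a free $j$-tuple. The flats spanned by $F$ and one further point form a copy of $\mathbb P^{k-j}$. For a finite signed measure $\eta$, its *projection from $F$* is the image $\eta_F$ of $\eta|_{F^c}$ under $x\mapsto\operatorname{span}(F,x)$, with $\eta_\emptyset=\eta$. Given a measure $\mu$, "almost every $j$-span" means the span of $\mu^{\otimes j}$-almost every free $j$-tuple.

Lemmas 1–3 are placed at the end and do not depend on the propositions.

**Proof of Proposition 2, claim 1.** Write $\mu$ for the measure and $k$ for the dimension, and assume $T(\mu)\ne0$. The proof is by induction on $k$. The inductive step adapts the spectral argument of Oppenheim (2018), applied to matroids by Anari et al. (2019).

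Let $k=2$. By Lemma 1(2), $\gamma_H(ds,dt)=\kappa(s,t)\sigma(ds)\sigma(dt)$ for one of three kernels $\kappa$. Choose $c$ so that $\tau=(\phi-c)\sigma$ has total mass zero. For the three kernels, $\iint\kappa\,d\tau\,d\tau$ equals, respectively,

$$-2\int\tau((-\infty,v])^2dv,\qquad-\sum_t\tau(\{t\})^2,\qquad-2\tau(\{t_0\})^2.$$

Thus $\int(\phi(s)-c)(\phi(t)-c)\,d\gamma_H\le0$. The minimum of this integral over $c$ is the covariance, which proves (3).

For general $k$, let $(X_1,\dots,X_k)$ follow the normalized restriction of $\mu^{\otimes k}$ to the free tuples, let $H$ be its span, and put $\mathcal F_j=\sigma(H,X_{j+1},\dots,X_k)$. For $2\le j\le k$, claim 1 in dimension $j$ implies

$$\operatorname{cov}\big(\phi(X_1),\phi(X_2)\mid\mathcal F_j\big)\le0\quad\text{a.s.}\tag{A.1}$$

To see this, condition on $X_{j+1},\dots,X_k$, with span $F$. The projections of $X_1,\dots,X_j$ from $F$ follow the normalized restriction of $\mu_F^{\otimes j}$ to the free tuples, and their span corresponds bijectively to $H$. Given the projections, the points are independent. The conditional mean of $\phi(X_i)$ is then the bounded function $d(\phi\mu)_F/d\mu_F$ evaluated at the projection of $X_i$. Claim 1 for this function gives (A.1).

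Now let $k\ge3$. On $L^2$ of the marginal of $\gamma_H$, consider the self-adjoint contraction $A_H\phi(x)=\mathrm E_{\gamma_H}[\phi(X_1)\mid X_2=x]$. Averaging (A.1) for $j=k-1$ over $X_k$ yields

$$\langle\phi,A_H\phi\rangle\le\|A_H\phi\|^2.$$

For almost every $H$, this holds on a countable dense set of continuous functions, and hence on all of $L^2$. Thus $A_H^2-A_H\ge0$, and the spectrum of $A_H$ lies in $[-1,0]\cup\{1\}$.

If $A_Hf=f$, then $\mathrm E_{\gamma_H}(f(X_1)-f(X_2))^2=0$, so $f$ is constant by Lemma 1(1). Consequently, $A_H\le0$ on the orthogonal complement of the constants, which is (3). □

**Proof of Proposition 2, claim 2.** Two consequences of claim 1 are needed. Let $\mu$ be a finite measure on $\mathbb P^k$, $k\ge2$, with $T(\mu)\neq0$. Let $\eta=h\mu$ with $|h|\le1$, and put $\mu_s=\mu+s\eta$ for $s\in[-1,1]$. The density of $T(\mu_s)$ with respect to $T(\mu)$ is

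$$g_H(s)=\int\prod_{i=1}^k(1+sh(x_i))\,d\gamma_H.$$

**(a)** *For almost every $H$, the function $g_H^{1/k}$ is concave on $[-1,1]$.*

For rational $s\in(-1,1)$, put $\phi=h/(1+sh)$, and let $\mathrm E_s$ be the conditional expectation given $H$ that corresponds to $\mu_s$. Then

$$g_H'/g_H=k\,\mathrm E_s\phi(X_1),\qquad g_H''/g_H=k(k-1)\,\mathrm E_s\phi(X_1)\phi(X_2).$$

Claim 1 for $\mu_s$ gives $g_Hg_H''\le(1-1/k)(g_H')^2$. Assertion (a) follows by continuity.

**(b)** *If $T(\mu_s)=T(\mu)$ for all $s$, then $\eta_F=0$ for almost every $(k-1)$-span $F$.*

Here $g_H\equiv1$ almost surely, so $\mathrm E[h(X_1)\mid\mathcal F_k]=0$ and $\mathrm E\,h(X_1)h(X_2)=0$. Suppose that $\mathrm E[h(X_1)\mid\mathcal F_j]=0$ for some $j\ge2$. The covariance in (A.1) for $\phi=h$ is then nonpositive with mean zero, so it vanishes.

Apply (A.1) to $h+c\psi$, with $\psi$ bounded, and let rational $c$ tend to zero from both sides. The term linear in $c$ must vanish. By exchangeability, $\mathrm E[h(X_1)\psi(X_j)\mid\mathcal F_j]=0$ for every $\psi$, that is, $\mathrm E[h(X_1)\mid\mathcal F_{j-1}]=0$. Iteration gives $\mathrm E[h(X_1)\mid H,X_2,\dots,X_k]=0$, which is (b).

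From now on, take $\mu=(P+Q)/2$ and $\eta=(P-Q)/2$, so that $\mu_1=P$ and $\mu_{-1}=Q$.

*Step 1: the total mass of $T(\mu_s)$ is constant.* This step begins like the classical uniqueness proof for Minkowski's problem. Let $V(s)$ be the $\mu_s^{\otimes(p+1)}$-measure of the free $(p+1)$-tuples. Then

$$V(s)=\int\mu_s(H^c)\,dT(\mu_s),\qquad V'(s)=(p+1)\int\eta(H^c)\,dT(\mu_s).$$

By assumption, $V(1)>0$. Different $p$-subtuples of a free $(p+1)$-tuple span different hyperplanes, so $T(P)$ is not carried by a single hyperplane. Since $T(Q)=T(P)$, the measure $Q$ is not concentrated on a hyperplane either, and $V(-1)>0$. The same equality gives

$$V'(1)=V'(-1)=\tfrac{p+1}2\big(V(1)-V(-1)\big).\tag{A.2}$$

Embed $\mathbb P^p$ as a hyperplane of $\mathbb P^{p+1}$. In the larger space, the hyperplane measure of $\mu_s$ is a single atom of mass $V(s)$. By (a), $W=V^{1/(p+1)}$ is concave.

After possibly exchanging $P$ and $Q$, assume $\theta=V(-1)/V(1)\le1$. By (A.2), the inequality $W'(1)\le(W(1)-W(-1))/2$ reads $\theta^{1/(p+1)}\le\theta$. Hence $\theta=1$ and $W'(\pm1)=0$, so $V$ is constant. Now (b), applied in $\mathbb P^{p+1}$, shows that $\eta(H^c)=0$ for almost every $p$-span $H$.

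For almost every $(p-1)$-span $F$, it follows that $\eta_F(\{H\}^c)=0$ for $\mu_F$-almost every $H$. The measure $\mu_F$ is not concentrated at one point, so Lemma 2 gives $\eta(F^c)=0$. The derivative of the total mass of $T(\mu_s)$ is $p\int\eta(F^c)\,d\mu_s^{\otimes(p-1)}$, integrated over the free tuples. It therefore vanishes.

*Step 2: $T(\mu_s)$ is constant.* In $\mathbb P^p$, the assumption means that $g_H(1)=g_H(-1)$ almost everywhere. By (a), $T(\mu_s)\ge T(P)$. The total masses agree by Step 1, so equality holds. By (b), $\eta_F=0$ for almost every $(p-1)$-span $F$.

*Step 3: descent.* Suppose that $\eta_F=0$ for almost every $j$-span $F$, where $1\le j\le p-1$. For almost every $(j-1)$-span $F_0$, the projection of $\eta_{F_0}$ from $\mu_{F_0}$-almost every point then vanishes. Moreover, $\mu_{F_0}$ is not concentrated on a hyperplane of $\mathbb P^{p-j+1}$. Lemma 3 gives $\eta_{F_0}=0$. Descending to $F_0=\emptyset$ yields $\eta=0$. □

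**Proof of Proposition 3.** For a finite measure $T$ on the linear hyperplanes $d^\perp$ of a Euclidean space, put

$$\Gamma(y,z)=\int\operatorname{sign}(d'y)\operatorname{sign}(d'z)\,dT.$$

The values of $\Gamma$ at vectors with nonzero first coordinates determine $T$. Indeed, given two measures, Fubini's theorem provides such a vector $y$ with $d'y\neq0$ almost everywhere for both. Normalize $d$ by $d'y=1$. Then $\Gamma(y,y)$ is the total mass, and

$$\Gamma(y,z-ty)=\int\operatorname{sign}(d'z-t)\,dT\tag{A.3}$$

is known for every $z$ and all but one $t$. The Cramér–Wold theorem applies.

*Claim 1.* By homogeneity, $1-2L_P$ provides the required values of $\Gamma$ for $T(P)$. Proposition 2 then gives uniqueness. If $P$ is concentrated on a hyperplane, a nonzero shift along it changes $P$ but not $T(P)$.

*Claim 2.* Both "if" parts are immediate from the definitions. The hyperplane through $p$ observations from $P^\circ$ is almost surely of the form $\{y:b'y=1\}$, where $b$ is symmetrically distributed, and

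$$l_P(y)=\mathrm P(|b'y|>1).\tag{A.4}$$

Thus $l_P$ determines every one-dimensional projection of $b$. It therefore determines $T(P^\circ)$, and hence $P^\circ$.

Similarly, $1-2C_P$ is the function $\Gamma$ for the linear span of $p-1$ observations. For $p=2$, this span is the axis itself. For $p\ge3$, apply Proposition 2 to the law of the axis in $\mathbb P^{p-1}$.

*Claim 3.* Under Assumption A2, a hyperplane with law $T(P)$ contains any fixed point of $\mathbb P^p$ with probability zero. So $S(y_1)S(y_2)$ is $P^{\otimes p}$-almost everywhere continuous, and weak convergence implies $L_{P_n}\to L_P$.

Conversely, pointwise convergence gives $T(P_n)\to T(P)$ weakly, by (A.3) with $y=(1,0,\dots,0)'$ and the Cramér–Wold device. Let $Q$ be a subsequential limit of $P_n$ in the compact space $\mathbb P^p$. Along a further subsequence, $p$ observations and their span converge jointly in law to $(Y_1,\dots,Y_p,H)$. Here the $Y_i$ are independent with law $Q$, $H$ has law $T(P)$, and all $Y_i$ lie in $H$.

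Suppose that $Q$ charges a proper flat, and take one of least dimension $j\le p-1$. With positive probability, $Y_1,\dots,Y_{j+1}$ span this flat, and $H$ contains it. This is impossible. Thus $Q^{\otimes p}$-almost every tuple is free, and the continuous mapping theorem gives $T(Q)=T(P)$. By Proposition 2, $Q=P$. Hence $P_n\to P$ weakly in $\mathbb P^p$, and also in its open subset $\mathbb R^p$. □

**Proof of Proposition 4.** Claim 1 follows from Proposition 3(2) with $Q=N(0,\Sigma)$, which satisfies (1).

For claim 2, write $l=l_P$. This function is even and continuous. Let $G_l$ and $G_r$ be the distribution functions of $l(X_1)$ and $r(X_1)$. By Assumption A3, $G_r$ is continuous and strictly increasing on $[0,\infty)$.

Consider two summands of $\widehat L_{X_j}$ whose index sets are disjoint and avoid $j$. Given $X_j$ and the design, they are independent with mean $l(X_j)$. The expected proportion of all other pairs is $O(1/m+1/n)$. Therefore, uniformly in $j$,

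$$\mathrm E\big(\widehat L_{X_j}/m-l(X_j)\big)^2=O(1/m+1/n).$$

Markov's inequality and the Glivenko–Cantelli theorem now give, for every $\varepsilon>0$,

$$G_l(l(X_i)-\varepsilon)-o_P(1)\le\frac{\widehat R_i}{n+1}\le G_l(l(X_i)+\varepsilon)+o_P(1),\tag{A.5}$$

while $R_i^M/(n+1)=G_r(r(X_i))+o_P(1)$.

If $P^\circ$ is $\Sigma$-elliptical, then $l$ is a function of $r$ by linear invariance. This function is strictly increasing by (A.4), because the full support of $P^\circ$ gives $b$ full support. Hence $G_l$ is continuous, $G_l\circ l=G_r\circ r$, and (2) follows.

Conversely, (2) and (A.5) imply

$$G_l(l(x)-)\le G_r(r(x))\le G_l(l(x))$$

for $P$-almost every $x$. The set of such $x$ is symmetric, so it has full $P^\circ$-measure and is dense. For $x,y$ in this set, $l(x)<l(y)$ implies $G_r(r(x))\le G_r(r(y))$. In other words, $r(x)>r(y)$ implies $l(x)\ge l(y)$.

By continuity, $l(x)\ge l(y)$ for all $x,y\in\mathbb R^p$ with $r(x)\ge r(y)$. Thus $l$ is a function of $r$. If a linear map $O$ preserves $r$, then $OX_1$ and $X_1$ have the same function $l$. By Proposition 3(2), $P^\circ$ is invariant under every such $O$, so it is $\Sigma$-elliptical. □

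The first lemma uses two facts about a finite Borel measure $\rho$ on $\mathbb R^k$.

* For every bounded Borel function $f$ and $\rho$-almost every $a_0$, the $\rho$-average of $|f-f(a_0)|$ over the ball $B(a_0,\delta)$ tends to zero as $\delta\downarrow0$ (Mattila, 1995, Chapter 2).
* At $\rho$-almost every $a_0$ there is a *tangent measure* (Preiss, 1987, Theorem 2.5). That is, for some $\delta_n\downarrow0$ and $c_n>0$, the images of $c_n\rho$ under $a\mapsto(a-a_0)/\delta_n$ converge vaguely to a nonzero Radon measure $\bar\rho$.

By Fubini's theorem, every finite measure on $\mathbb P^k$ gives zero mass to some hyperplane. It can thus be regarded as a measure on $\mathbb R^k$.

**Lemma 1.** *Let $\mu$ be a finite measure on $\mathbb R^k$, $k\geq2$. The following holds for $T(\mu)$-almost every $H$.*

1. *If a Borel function $f$ satisfies $f(x_1)=f(x_2)$ $\gamma_H$-almost surely, then $f(x_1)$ is $\gamma_H$-almost surely constant.*
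2. *If $k=2$ and $H$ is affinely identified with $\mathbb R$, then $\gamma_H(ds,dt)=\kappa(s,t)\sigma(ds)\sigma(dt)$. Here $\sigma$ is a finite measure, and $\kappa(s,t)$ is one of*
$$|s-t|,\qquad \mathrm I[s\ne t],\qquad\big|\mathrm I[s=t_0]-\mathrm I[t=t_0]\big|\ \text{ for some }t_0.$$

**Proof.** The idea is to magnify $\mu$ in a direction transversal to $H$.

By Fubini's theorem, coordinates $x=(t,u)\in\mathbb R^{k-1}\times\mathbb R$ can be chosen so that almost every $H$ is the graph $u=a(t)$ of an affine function. Regard $\rho=T(\mu)$ as a measure on the $k$-dimensional space of these functions. Regard $\gamma_a$ as a law on the open set $D$ of affinely independent tuples $\mathbf t=(t_1,\dots,t_k)$. The map

$$J(a,\mathbf t)=\big((t_i,a(t_i))\big)_{i\le k}$$

is a homeomorphism onto $D^*=\{(x_1,\dots,x_k):\mathbf t\in D\}$. It sends $\rho(da)\gamma_a(d\mathbf t)$ to $\mu^{\otimes k}|_{D^*}$.

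Fix a point $a_0$ that has a tangent measure $\bar\rho$ and at which the first fact holds for $a\mapsto\int\psi\,d\gamma_a$, for all $\psi$ in a countable uniformly dense subset of $C_c(D)$. It then holds for all $\psi\in C_c(D)$. Almost every $a_0$ qualifies. Write $\gamma=\gamma_{a_0}$, and let $\mu_n$ be the image of $c_n^{1/k}\mu$ under $(t,u)\mapsto(t,(u-a_0(t))/\delta_n)$.

For continuous and compactly supported $\chi$ and $\psi$,

$$c_n\int\chi\Big(\frac{a-a_0}{\delta_n}\Big)\Big(\int\psi\,d\gamma_a\Big)\rho(da)\to\int\chi\,d\bar\rho\int\psi\,d\gamma,$$

because $c_n\rho(B(a_0,R\delta_n))$ is bounded for each $R$. This means that

$$\mu_n^{\otimes k}\to M:=J_*(\bar\rho\otimes\gamma)\quad\text{vaguely on }D^*.\tag{A.6}$$

A set defined in terms of $\mathbf t$ is $M$-null exactly when it is $\gamma$-null.

(1) Regard $f$ as a function of $t$. By exchangeability, $f(x_1)=\dots=f(x_k)$ holds $M$-almost everywhere. Let $U_j$ be the open set of pairs $(\mathbf x,\mathbf y)\in D^*\times D^*$ that remain in $D^*\times D^*$ when $x_1$ and $y_j$ are swapped.

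These sets cover $D^*\times D^*$. Indeed, for affine bases $\mathbf s$ and $\mathbf t$, write $s_1=\sum_j\beta_jt_j$ with $\sum_j\beta_j=1$, and let $\lambda_1$ be the first barycentric coordinate with respect to $\mathbf s$. Then $1=\sum_j\beta_j\lambda_1(t_j)$, and any nonzero term gives an admissible $j$.

The swap preserves $\mu_n^{\otimes2k}$, so by (A.6) it preserves the restriction of $M\otimes M$ to $U_j$. Hence $f(y_j)=f(x_2)$, and therefore $f(y_1)=f(x_1)$, almost everywhere on $U_j$. It follows that $f(y_1)=f(x_1)$ for $M\otimes M$-almost every pair, which proves (1).

(2) Suppose first that $\mu_n(K)$ is unbounded for some compact $K$. Pass to a subsequence along which $\mu_n(K)\to\infty$ and the normalized restrictions to $K$ converge weakly. Take $(t_0,u_0)$ in the support of the limit. Then $\mu_n(U)\to\infty$ for each neighborhood $U$ of this point.

If a compact set $K'$ misses the line $t=t_0$, then (A.6) shows that $\mu_n(U)\mu_n(K')$ is bounded for small $U$. Thus $\mu_n(K')\to0$. Consequently, $\gamma$ is carried by the pairs with exactly one coordinate equal to $t_0$. By symmetry it has the third form, with $\sigma$ the sum of $\gamma(\{t_0\}\times\cdot\,)$ and a unit mass at $t_0$.

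Otherwise, a subsequence of $\mu_n$ converges vaguely to a Radon measure $\bar\mu$, and $M=\bar\mu\otimes\bar\mu$ on $D^*$. Disintegrate $\bar\mu(dt,du)=\lambda(dt)\nu_t(du)$, with $\lambda$ finite and each $\nu_t$ a nonzero Radon measure. Let $\bar\rho_{s,t}$ be the image of $\bar\rho$ under $a\mapsto(a(s),a(t))$. Comparing the two descriptions of $M$ gives $\gamma(ds,dt)=c(s,t)\lambda(ds)\lambda(dt)$, where

$$c(s,t)\,\bar\rho_{s,t}=\nu_s\otimes\nu_t\quad\text{for }\lambda^{\otimes2}\text{-almost all }s\ne t.\tag{A.7}$$

If $\lambda$ is carried by two points, then $\gamma$ again has the third form. If not, an argument of Darmois–Skitovich type applies. Choose distinct $s,t,z$ such that (A.7) holds for all their ordered pairs. Write $z=\alpha s+\beta t$ with $\alpha+\beta=1$, so that $\alpha\beta\ne0$.

The map $(u,v)\mapsto(u,\alpha u+\beta v)$ sends $\bar\rho_{s,t}$ to $\bar\rho_{s,z}$. It therefore sends $\nu_s\otimes\nu_t$ to a constant multiple of $\nu_s\otimes\nu_z$. So the image of $\nu_t$ under $v\mapsto\alpha u+\beta v$ is the same for $\nu_s$-almost all $u$ and, by continuity, for all $u\in\operatorname{supp}\nu_s$. Hence $\nu_t$ is invariant under all shifts by $(\alpha/\beta)(u-\tilde u)$ with $u,\tilde u\in\operatorname{supp}\nu_s$.

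The periods of $\nu_t$ form a closed subgroup of $\mathbb R$. If $\operatorname{supp}\nu_s$ is uncountable, then $\nu_t$ is therefore a multiple of Lebesgue measure. The same holds with $s$ and $t$ exchanged. Thus $\nu_s$ and $\nu_t$ are either both multiples of Lebesgue measure or both atomic. By (A.7), only two cases remain.

* If $\bar\rho$ is a multiple of Lebesgue measure, evaluate (A.7) on $[0,1]^2$. This gives $c(s,t)\propto|s-t|\,w(s)w(t)$ almost everywhere, with $w(t)=\nu_t([0,1])$.
* If $\bar\rho$ has an atom $a$, evaluate (A.7) at the point $(a(s),a(t))$. This gives $c(s,t)\propto\mathrm I[s\ne t]\,w(s)w(t)$ almost everywhere, with $w(t)=\nu_t(\{a(t)\})$.

In both cases, take $\sigma$ proportional to $w\lambda$. Since $\iint\kappa\,d\sigma\,d\sigma=1$, there are $s\ne\tilde s$ for which $\kappa(s,\cdot)$ and $\kappa(\tilde s,\cdot)$ are $\sigma$-integrable. Their sum is at least $\kappa(s,\tilde s)>0$, so $\sigma$ is finite. □

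**Lemma 2.** *Let $\nu$ be a finite measure not concentrated at one point, and let $\tau\ll\nu$ be a finite signed measure. If $\tau(\{x\}^c)=0$ for $\nu$-almost every $x$, then $\tau$ has total mass zero and no atoms.*

**Proof.** If $c$ is the total mass, then $\tau(\{x\})=c$ for $\nu$-almost every $x$. If $c\ne0$, then $\nu$ consists of a finite number $N\ge2$ of atoms, and $c=Nc$, a contradiction. Hence $c=0$, and $\tau$ vanishes at every atom of $\nu$. □

**Lemma 3.** *Let $\mu$ be a finite measure on $\mathbb P^k$, $k\ge2$, not concentrated on a hyperplane. Let $\eta\ll\mu$ be a finite signed measure whose projection from $\mu$-almost every point vanishes. Then $\eta=0$.*

**Proof.** Regard $\mu$ as a measure on $\mathbb R^k$. The assumptions pass to the images of $\mu$ and $\eta$ under any linear surjection $\Lambda:\mathbb R^k\to\mathbb R^2$, because the preimage of a union of punctured lines through $\Lambda x$ is a union of punctured lines through $x$. By the Cramér–Wold theorem, it suffices to treat $k=2$.

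Call $x$ a *center* if $\eta_{\{x\}}=0$. By Lemma 2, $\eta$ has total mass zero and no atoms. If $\eta$ is carried by a line, then projecting from a center off that line gives $\eta=0$.

Suppose that $\eta$ is not carried by a line. Replace $\mu$ by $|\eta|$, so that $\eta=h\mu$ with $|h|=1$, and let $Z=\operatorname{supp}\mu$. The assumption reads $\mathrm E[h(X_1)\mid H,X_2]=0$. In the notation of Lemma 1(2), for almost every $H$,

$$G(t):=\int\kappa(s,t)h(s)\,\sigma(ds)=0\quad\text{for }\sigma\text{-almost every }t.$$

The third kernel is impossible, since it gives $|G(t)|=\sigma(\{t_0\})>0$ for $t\ne t_0$.

For the first kernel, $G$ is continuous and is affine on the gaps of $\operatorname{supp}\sigma$. It therefore vanishes on the convex hull of that support. Since $G''=2h\sigma$, the measure $\sigma$ is carried by the endpoints of the hull. This reduces to the case just excluded.

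So $\kappa(s,t)=\mathrm I[s\ne t]$, and Lemma 2 shows that $\sigma$ has no atoms. Only countably many points of $Z\cap H$ are isolated from one side. Hence $X_1$ is almost surely a two-sided limit point of $Z$ along the line $X_1X_2$. Since $\mu$ is not carried by a line, $\mu$-almost every point has this property along two different lines. Consequently, for every open convex set $U$,

$$\mu\big(U\setminus\operatorname{int}\operatorname{conv}(Z\cap U)\big)=0.\tag{A.8}$$

Next, let $K$ be a nondegenerate triangle whose vertices are centers. Let $e_0,e_1,e_2$ be the signs of the barycentric coordinates with respect to $K$. The product of any two of them is constant on each punctured line through the remaining vertex, so its $\eta$-integral is zero. Outside the vertices,

$$1+e_0e_1+e_0e_2+e_1e_2=4\,\mathrm I_{\operatorname{int}K}+2\,\mathrm I_{\partial K}.$$

Therefore

$$\eta(\operatorname{int}K)+\tfrac12\eta(\partial K)=0.\tag{A.9}$$

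By triangulation, (A.9) extends to every nondegenerate convex polygon whose vertices are centers.

Finally, let $U$ be open and convex with $\mu(U)>0$. Choose a sequence of centers dense in $Z\cap U$, and let $K_n$ be the convex hull of its first $n$ terms. By (A.8), $\mathrm I_{\operatorname{int}K_n}+\frac12\mathrm I_{\partial K_n}\to\mathrm I_U$ $\mu$-almost everywhere. Dominated convergence in (A.9) gives $\eta(U)=0$. Thus $\eta$ vanishes on all open convex sets, and so $\eta=0$. □
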